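# Linear Submodular Bandits with a Hidden Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear submodular bandits use $d$ topic features to learn diverse recommendations from $N$ items that are too numerous to try one by one. Yu, Fang, and Tao (2016) added a per-round budget, which stands for the user's reading time, and assumed that the system knows it. We ask whether features still help when the budget is private and the user silently stops reading. Our main theorem shows that they can become worthless. With only $d=(\log N)^{O(\log\log N)}$ topics, exactly linear utilities and i.i.d. users, no constant approximation ratio can be learned in $o(N/\log N)$ steps. For $T\ge N$ the minimax regret is $\Theta(\sqrt{NT})$, as if there were no features. The proof uses Reed–Muller codes to build a population whose departures cancel everything the features would reveal. We then show that the problem becomes learnable if interests are independent of budgets, or if the system sees where the user stopped. In the latter case we give two algorithms for adversarial users, with regret of order $T^{2/3}$ and logarithmic dependence on $N$. The exponent $2/3$ is optimal for exact regret.

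## Introduction

A multi-armed bandit algorithm must try an arm to learn its value, so its regret over $T$ steps with $N$ arms is of order $\sqrt{NT}$ (Auer et al. 2002; Audibert and Bubeck 2009). This is of little use to a recommender system whose catalogue is larger than its horizon. The usual remedy is to describe arms by features, so that feedback on one arm says something about the others.

Linear submodular bandits (Yue and Guestrin 2011) combine this remedy with diversification. The utility of a list is a nonnegative combination of $d$ known submodular functions, and only the $d$ weights have to be learned. Yu, Fang, and Tao (2016) observed that articles differ in length and that a user may lack the patience for several long ones. They modeled this by a knapsack constraint at every time step, with regret bounds that do not grow with the catalogue.

Patience, however, is not announced to the system. It changes from visit to visit, and it is related to interests: a visitor who wants sports results may have less time than one who wants political analysis. Moreover, an article that was abandoned and an article that was disliked both produce no click.

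We therefore study linear submodular bandits with a *hidden* knapsack constraint. Each user is still described by only $d+1$ numbers, so one might expect feature-based exploration to survive. We prove that it does not. We construct a catalogue with very few topics such that, for every article $a$, some population of users clicks on $a$ more than half of the time and on all other articles with *exactly the same* small probability. Finding $a$ then requires exhaustive search. Users in this construction read at most one article, so the obstacle is statistical and is unrelated to the hardness of submodular maximization.

The failure needs both the dependence between interests and budgets and the silence of the departure. If either is removed, a number of steps polynomial in $d$, $\log N$ and the list length suffices.

The next two sections review related work and define the problem. We then describe two algorithms that use the stopping position, state our lower and upper bounds, and prove them.

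## Related Work

Takemori et al. (2020) extended linear submodular bandits to several knapsacks and a $k$-system. Adversarial submodular bandits were studied by Streeter and Golovin (2008). Recent results cover cardinality constraints (Nikolaou and Terzi 2026), matroids (Wan and Zhang 2026) and knapsacks (arXiv:2612.26992). In these works the learner knows the constraint.

Uncertain budgets have been studied offline. Kawase, Sumita, and Fukunaga (2018) gave a constant approximation for one submodular utility and a known budget distribution. Zhang, Tatti, and Gionis (2022) obtained a ratio close to $1/4$ for a known population of utilities and budgets. Faenza, Segev, and Zhang (2020) treated additive profits. Our problem is the learning version of that of Zhang, Tatti, and Gionis.

Li, Lattimore, and Szepesvári (2019) showed that features do help in learning to rank with unobserved examination. Their click probability is the product of a linear attraction term and an examination term that does not depend on the item being examined. Neither property holds here. With one topic and one item per list, our problem contains posted pricing, whose regret is of order $T^{2/3}$ (Kleinberg and Leighton 2003).

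The closest lower bounds concern *misspecified* linear models (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020). They use nearly orthogonal features and let an adversary erase the small correlations between arms. We borrow the use of nearly orthogonal features. Our model has no misspecification, so the erasing must be done by actual users, who have nonnegative interests and can only stop reading. For this we use restrictions of low-degree polynomials to lines (Beaver and Feigenbaum 1990). Hiding an optimum between two opposing steps also appears in bilateral trade (Cesa-Bianchi et al. 2021).

## Problem Definition

Let $E$ be a set of $N\ge2$ arms with known costs $0<c_a\le B$, where $B$ is a known upper bound on all budgets. Write $C(A)=\sum_{a\in A}c_a$ and $K=\max\{|A|:C(A)\le B\}$.

We are given functions $F_1,\dots,F_d:2^E\to[0,1]$ with $F_i(\emptyset)=0$. They are monotone and submodular: the gain $F_i(a|P)=F_i(P\cup\{a\})-F_i(P)$ is nonnegative and nonincreasing in $P$. The main example is probabilistic coverage,
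$$F_i(A)=1-\prod_{a\in A}(1-x_i(a)),\qquad x_i(a)\in[0,1].\tag{1}$$
Put $F_w=\sum_iw_iF_i$ and $\Delta(a|P)=(F_1(a|P),\dots,F_d(a|P))$.

**Definition 1** (user). A vector $w\in[0,1]^d$ is *admissible* if $F_w(A)\le1$ whenever $C(A)\le B$. A *user* consists of an admissible vector and a budget in $[0,B]$. A *population* is a distribution over users.

At step $t$ an unseen user $(w_t,B_t)$ arrives, and the learner shows a list $A_t=(a_1,a_2,\dots)$ of distinct arms. Position $j$ is *read* if the prefix $A_t(1{:}j)$ costs at most $B_t$. Each position yields a click in $\{0,1\}$. Given the past, the user and the learner's choices, its mean is $w_t^\top\Delta(a_j|A_t(1{:}j-1))$ if the position is read, and $0$ otherwise. The expected reward $r_t(A)$ of a list is thus the value under $F_{w_t}$ of its longest prefix that fits in $B_t$.

**Definition 2** (feedback). With *click feedback* the learner sees the click at every position. With *stop feedback* it also sees how many positions were read.

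Taking $w_t=w_*$ and $B_t=B$ gives the problem of Yu, Fang, and Tao (2016) with binary rewards.

### α-Regret

We compare with the best fixed list:
$$Reg^\alpha(T)=\alpha\max_A\mathbb E\sum_{t=1}^Tr_t(A)-\mathbb E\sum_{t=1}^Tr_t(A_t).\tag{2}$$
Division by $B$ gives the unit-cost regret of Yu, Fang, and Tao. Our lower bounds use users drawn i.i.d. from a population. Our two algorithms handle any sequence of users fixed in advance.

## Algorithms

Both algorithms use stop feedback. They share an estimator and a weight rule, and they differ in approximation ratio and computational cost.

### Evaluation of Probes

A *probe* is a pair $(x,c)$ consisting of a feature vector and a completion time, with $0\le w_t^\top x\le1$. Its value is $w_t^\top x\,\mathbf 1\{c\le B_t\}$.

Let $p$ be a positive distribution on a finite set $\Omega$, where each $\omega$ has a probe $(x_\omega,c_\omega)$ of value $g_\omega$. We draw $\omega^*\sim p$. We observe the read bit $o=\mathbf 1\{c_{\omega^*}\le B_t\}$ and a click $y$ of mean $g_{\omega^*}$, and we wish to estimate every $g_\omega$.

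Lay out $\Omega$ on $[0,1]$ as consecutive intervals of lengths $p_\omega$, in nondecreasing order of $c_\omega$. Cut $[0,1]$ into $n$ equal cells. Let $p(\omega,i)$ be the length of the overlap of $\omega$ with cell $i$, and let $p(i|\omega)=p(\omega,i)/p_\omega$. Draw $I\sim p(\cdot|\omega^*)$ and define
$$V_i=n\sum_\omega p(\omega,i)x_\omega x_\omega^\top,\qquad \|x\|_i^2=x^\top V_i^+x,\qquad \hat o_i=n\,o\,\mathbf 1\{I=i\},$$
where $V_i^+$ is the pseudoinverse. Set $\hat o_0=1$ and $\hat o_{n+1}=0$. The estimate and its second-moment bound are
$$\hat g_\omega=\sum_ip(i|\omega)\Big[n\,y\,\mathbf 1\{I=i\}\,x_\omega^\top V_i^+x_{\omega^*}+\|x_\omega\|_i(\hat o_{i-1}-\hat o_{i+1})\Big],\tag{3}$$
$$\sigma_\omega=6n\sum_ip(i|\omega)\|x_\omega\|_i^2.\tag{4}$$
The first term in (3) is the linear bandit estimator of Dani, Hayes, and Kakade (2007), applied within a cell. It is biased only in the cell where the budget runs out. The second term detects that cell from its two neighbours and adds a bonus there.

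### Modified Weight Rule

We maintain $J$ distributions on $\Omega$. Together they form a point $p_t$ of a closed convex set $\mathcal P$ that contains a strictly positive point. For a rate $0<\eta\le1$, put
$$\tilde g_\omega=\begin{cases}1&\text{if }\eta\sigma_\omega>1,\\ \min\{\hat g_\omega,1/\eta\}+\eta\sigma_\omega&\text{otherwise.}\end{cases}\tag{5}$$
To obtain $p_{t+1}$, multiply each coordinate of $p_t$ by $e^{\eta\tilde g_\omega}$ and project onto $\mathcal P$ in relative entropy. The point $p_1$ is the projection of the uniform distributions.

### Algorithm I: ListWeights

Let $\Omega$ contain all lists of cost at most $B$. Take $J=1$ and let $\mathcal P$ be the whole simplex. For $j\le K$, the $j$-th probe of a list $A$ is
$$\big(\Delta(a_j|A(1{:}j-1)),\ C(A(1{:}j))\big),$$
or $(0,C(A))$ if $A$ has fewer than $j$ arms. Each time step proceeds as follows.

1. Draw $A_t\sim p_t$ and show it.
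2. For each $j\le K$, compute $\hat g^{(j)}$ and $\sigma^{(j)}$ from the $j$-th probes by (3) and (4). A missing position has click $0$.
3. Apply the weight rule with $\hat g=\sum_j\hat g^{(j)}$ and $\sigma=K\sum_j\sigma^{(j)}$.

### Algorithm II: SlotWeights

The second algorithm keeps one distribution per slot, as in Streeter and Golovin (2008). It couples the slots by constraints on truncated costs, an idea from stochastic knapsack (Gupta et al. 2011; Kawase, Sumita, and Fukunaga 2018).

Scale the costs so that $c_{\min}=\min_ac_a=1$. Put $H=\lfloor\log_2B\rfloor+1$ and $s_i=2^{i-1}$. There are $K$ slots of each class $i=0,\dots,H$, so $J=K(H+1)$. Each slot $j$ has a distribution $p_j$ on $\Omega=E\cup\{\text{null}\}$. The set $\mathcal P$ is defined by
$$\sum_{j:\ \mathrm{class}(j)\le i}\ \sum_{a\in E}p_j(a)\min\{c_a/s_i,1\}\le\tfrac12,\qquad i=0,\dots,H.\tag{6}$$
Each time step proceeds as follows.

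1. Start with the empty list $P$ and visit the slots in order of class.
2. At a slot, an arm $a\notin P$ with $C(P)+c_a\le B$ has the probe $(\Delta(a|P),C(P)+c_a)$. Every other element has the probe $(0,C(P))$ and click $0$. Draw an element, and append it to $P$ if it is of the first kind.
3. Show the final list. Compute (3) and (4) for every slot and apply the weight rule.

In both algorithms, the completion time of every drawn probe is the cost of a prefix of the shown list. Stop feedback therefore reveals its read bit.

## Theoretical Analysis

### α-Regret Bounds with Click Feedback

Our main result is the following.

**Theorem 1.** *Let $s\ge1$ be an integer, $k=2^s$ and $N=2^k$. There is a coverage instance with $N$ arms, $K=1$ and*
$$d\le2^{17s^2}=(\log_2N)^{17\log_2\log_2N}$$
*topics on which every algorithm with click feedback satisfies the following.*

*(a) For each $T\le N/(2k)$ there is a population under which $Reg^\alpha(T)\ge(\alpha-1/k)\,T/2$ for every $\alpha\in(0,1]$.*

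*(b) For each $T\ge N$ there is a population under which $Reg^1(T)\ge\sqrt{NT}/16$.*

*If weights in $[-1,1]$ are allowed whenever all click probabilities lie in $[0,1]$, then (a) and (b) hold with $d\le128(\log_2N)^8$.*

Part (b) matches the $O(\sqrt{NT})$ regret obtained by ignoring the features (Audibert and Bubeck 2009). By part (a), $\alpha$-regret can stay linear for $2^{2^{\Omega(\sqrt{\log d})}}$ steps, which exceeds every quasi-polynomial in $d$. This holds for every constant $\alpha$, including the ratios $1-1/e$ and $(1-1/e)/2$ considered by Yu, Fang, and Tao. With signed weights, as in ordinary linear bandits, the linear phase lasts $2^{\Omega(d^{1/8})}$ steps.

For exact regret, even nonnegative weights force an exponential dependence on $d$.

**Theorem 2.** *For integers $u\ge2$ and $m\ge1$ there is a coverage instance with $K=1$, $d=2^um$ and $N=2^{um}$ such that, at $T=N$, every algorithm with click feedback has $Reg^1(T)\ge T^{1-1/u}/12$ under some population.*

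Fix $\gamma\in(0,1)$ and take $u=\lceil2/\gamma\rceil$. Any guarantee of the form $f(d)\,\mathrm{poly}(K,\log N)\,T^{1-\gamma}$ must then have $f(d)\ge2^{\Omega_\gamma(d)}$.

A hidden budget alone does not cause this failure.

**Theorem 3.** *Suppose the users are i.i.d. and $w_t$ is independent of $B_t$. With click feedback, $\mathrm{poly}(d,K,\log N,1/\epsilon)$ steps suffice to output a list whose expected reward is within $\epsilon$ of the best.*

This covers a single user $w_*$ with random patience. It bounds the number of steps and makes no claim about running time.

### α-Regret Bounds with Stop Feedback

**Theorem 4.** *For every sequence of users, Algorithm I with suitable $n$ and $\eta$ has*
$$Reg^1(T)=O\big(K^{4/3}\sqrt d\,(\log N)^{1/3}\,T^{2/3}\big).$$
*Conversely, for every $N\ge4$ and $T=N^3$ there is an instance with $d=K=1$ on which every algorithm with stop feedback has $Reg^1(T)\ge T^{2/3}/32$ under some population.*

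**Theorem 5.** *For every sequence of users, Algorithm II with suitable $n$ and $\eta$ has*
$$Reg^{1/14}(T)=O\big(K\log(2B/c_{\min})\sqrt d\,(\log N)^{1/3}\,T^{2/3}\big).$$

Neither upper bound needs any regularity of costs or budgets. On the instance of Theorem 1, stop feedback is one extra bit per step. That bit reduces the time needed to earn a constant fraction of the optimum from $2^{2^{\Omega(\sqrt{\log d})}}$ to $\mathrm{poly}(d)$.

### Regret vs Computational Cost

Algorithm I competes with the exact optimum and stores up to $(N+1)^K$ weights, so it is efficient for short lists. Algorithm II stores $J(N+1)$ weights. Each of its steps uses $O(JN)$ feature evaluations, $nJ$ pseudoinverses and one convex projection, so it is efficient for lists of any length. Its price is the ratio $1/14$.

## Proofs

### Reward Profiles

All our lower bounds use arms $b=0,\dots,N-1$ with $c_b=N+b$ and $B=2N-1$. Only the first arm of a list can be read. The features are as in (1).

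Call a function $\phi(b)=\sum_iw_ix_i(b)$ *admissible* if its coefficients $w_i$ and its values lie in $[0,1]$. For $0\le r\le N$, define the down step and the up step
$$D_r(b)=\mathbf 1\{b<r\},\qquad U_r=1-D_r.$$
A user with interests $\phi$ and budget $N+r-1$ clicks on arm $b$ with probability $\phi(b)D_r(b)$.

A *profile of mass* $\lambda$ is a finite sum $\sum_j\lambda_j\phi_jD_{r_j}$ with admissible $\phi_j$, $\lambda_j\ge0$ and $\sum_j\lambda_j=\lambda$. Masses add under nonnegative combinations. Every admissible function is a profile of mass $1$, because $D_N=1$.

A profile $g$ of mass at most $1$ defines a population: take user $j$ with probability $\lambda_j$, and a user with $w=0$ otherwise. Under this population, click feedback is exactly a Bernoulli bandit with means $g(b)$.

We use the following form of the argument of Auer et al. (2002).

**Lemma 1.** *Let $N\ge4$ and $16\rho^2T\le N$. Under hypothesis $a$, let the feedback of arm $b$ be generated, by a rule not depending on $a$, from a fresh Bernoulli variable of mean $\mu_b+\rho\mathbf 1\{b=a\}$. Assume $1/4\le\mu_b\le\mu_b+\rho\le1/2$. Then for every algorithm there is an $a$ under which arm $a$ is played at most $3T/4$ times in expectation.*

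*Proof.* Let $T_a$ count the plays of $a$, and let $\mathbb E_0$ refer to the unperturbed means. The relative entropy from the unperturbed transcript to the transcript under hypothesis $a$ is at most $\frac{16}3\rho^2\,\mathbb E_0T_a$. By Pinsker's inequality, the mean of $T_a$ under hypothesis $a$ is at most $\mathbb E_0T_a+2\rho T\sqrt{\mathbb E_0T_a}$. The average over $a$ is at most $T/N+2\rho T\sqrt{T/N}\le3T/4$. ∎

### Proof of Theorem 1

Budgets supply down steps, and the difficulty is to produce up steps. We approximate an up step by features, and cancel the error exactly using down steps and much smaller up steps. This gives a contracting linear system, whose solution supplies all up steps at once.

Identify arms with their $k$-bit expansions, most significant bit first. For a string $v$ of length $j\in\{1,\dots,k\}$, let $I_v$ be the set of arms with prefix $v$. For $\ell\le j$, let $I_{v,\ell}$ be the set of arms that first differ from $v$ at bit $\ell$. The sets $I_v,I_{v,1},\dots,I_{v,j}$ are intervals that partition the arms. Put $\theta=1/(4k^2)$.

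**Lemma 2.** *Suppose the constant $1$ is admissible and there are functions $Z_v$ and $Y_{v,\ell}$ such that*

1. *$Z_v=1$ on $I_v$, and $Z_v=\theta Y_{v,\ell}$ on $I_{v,\ell}$;*
2. *$Y_{v,\ell}$ and $1-Y_{v,\ell}$ are admissible;*
3. *$Z_v$ is a combination of features with coefficients in $[0,1/k]$.*

*Then for every arm $a$, every $\mu\in[\frac1{4k},\frac14]$ and every $\rho\in[0,\frac12]$, the function $\mu+\rho\mathbf 1_{\{a\}}$ is a profile of mass at most $1$.*

*Proof.* By property 1,
$$\mathbf 1_{I_v}=Z_v-\theta\sum_{\ell\le j}Y_{v,\ell}\mathbf 1_{I_{v,\ell}}.$$
For any interval $[l,r)$ and any function $Y$,
$$-Y\mathbf 1_{[l,r)}=(1-Y)D_r+YD_l+U_r-1.$$
Writing $I_{v,\ell}=[l_\ell,r_\ell)$, we obtain
$$\mathbf 1_{I_v}+j\theta=Z_v+\theta\sum_{\ell\le j}\big[(1-Y_{v,\ell})D_{r_\ell}+Y_{v,\ell}D_{l_\ell}\big]+\theta\sum_{\ell\le j}U_{r_\ell}.\tag{7}$$
By property 2, each bracket is a profile of mass $2$.

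For $0\le i\le N$, the interval $[i,N)$ is a disjoint union of at most $k$ intervals $I_v$. The sum of their functions $Z_v$ has coefficients in $[0,1]$ and values in $[0,1+k\theta]$. It is therefore a profile of mass $1+k\theta$. Summing (7) over these intervals gives
$$U_i+\gamma_i=g_i+\sum_{r=0}^NM_{ir}U_r.$$
Here $M_{ir}\ge0$, $\gamma_i=\sum_rM_{ir}\le k^2\theta=1/4$, and $g_i$ is a profile of mass at most $1+k\theta+2\gamma_i$. Equivalently,
$$U_i+1=(g_i+1-2\gamma_i)+\sum_rM_{ir}(U_r+1).\tag{8}$$
The first term on the right is a profile of mass at most $2+k\theta\le3$. The matrix $(I-M)^{-1}=\sum_{n\ge0}M^n$ is nonnegative, with row sums at most $4/3$. Solving (8) shows that every $U_i+1$ is a profile of mass at most $4$.

Now apply (7) with $v=a$ and add $k\theta$ to both sides. Since $Z_a$ is admissible, $\mathbf 1_{\{a\}}+2k\theta$ is a profile of mass at most $1+2k\theta+4k\theta$. Multiply it by $\rho$ and add the constant $\mu-2k\theta\rho\ge0$. The result is $\mu+\rho\mathbf 1_{\{a\}}$, and its mass is at most
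$$\mu+\rho(1+4k\theta)\le\tfrac14+\tfrac12\cdot\tfrac32=1.\qquad∎$$

**The features.** Let $\mathbb F$ be the field of order $q=2^{3s+2}$, so that $s/(q-1)\le\theta$. List $\{0,1\}^s\subset\mathbb F^s$ as $e_1,\dots,e_k$. For a string $v$ of length $j$, let $P_v$ be the multilinear polynomial with $P_v(e_\ell)=v_\ell$ for $\ell\le j$ and $P_v(e_\ell)=0$ for $\ell>j$. For $y\in\mathbb F^s$, the restriction
$$P_v^{\ell,y}(\tau)=P_v(e_\ell+\tau y)$$
is a univariate polynomial of degree at most $s$.

There is one topic for each tuple $(j,\ell,y,h)$, where $1\le\ell\le j\le k$, $y\in\mathbb F^s$, and $h$ is a univariate polynomial of degree at most $s$. Writing $b|j$ for the first $j$ bits of $b$, set
$$x_{j,\ell,y,h}(b)=\mathbf 1\{P_{b|j}^{\ell,y}=h\}.$$
The number of topics is at most $k^2q^{2s+1}=2^{6s^2+9s+2}\le2^{17s^2}$. For fixed $(j,\ell,y)$ the features sum to $1$ over $h$, so the constant $1$ is admissible.

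Let $\mathrm{agr}(h,h')$ be the fraction of nonzero $\tau\in\mathbb F$ with $h(\tau)=h'(\tau)$. It is at most $\theta$ when $h\ne h'$. Define
$$Z_v(b)=\Pr_{z\in\mathbb F^s}\big[P_{b|j}(z)=P_v(z)\big].$$
For $\tau\neq0$ and uniform $y$, the point $e_\ell+\tau y$ is uniform. Hence, for *every* $\ell\le j$,
$$Z_v=q^{-s}\sum_{y,h}\mathrm{agr}(h,P_v^{\ell,y})\,x_{j,\ell,y,h}.\tag{9}$$
This gives property 3. Next define
$$Y_{v,\ell}=q^{-s}\sum_{y,h}\min\big\{1,\ \mathrm{agr}(h,P_v^{\ell,y})/\theta\big\}\,x_{j,\ell,y,h}.\tag{10}$$
Replacing each minimum by one minus itself gives $1-Y_{v,\ell}$. Both functions have coefficients and values in $[0,1]$, which is property 2.

Clearly $Z_v=1$ on $I_v$. If $b\in I_{v,\ell}$, then for every $y$ the polynomials $P^{\ell,y}_{b|j}$ and $P_v^{\ell,y}$ differ at $\tau=0$. Their agreement is at most $\theta$, so the truncation in (10) has no effect at $b$. Thus $Z_v(b)=\theta Y_{v,\ell}(b)$, which proves property 1.

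**Part (a).** Apply Lemma 2 with $\mu=1/(4k)$ and $\rho=1/2$. Run the algorithm on the bandit in which all means equal $\mu$. Some arm $a$ is ever played with probability at most $T/N$.

Under the population with profile $\mu+\frac12\mathbf 1_{\{a\}}$, the interaction has the same law until $a$ is first played. The algorithm therefore earns at most
$$\frac T{4k}+\frac T2\cdot\frac TN\le\frac T{2k}$$
in expectation, while arm $a$ earns at least $T/2$.

**Part (b).** Apply Lemmas 1 and 2 with $\mu=1/4$ and $\rho=\frac14\sqrt{N/T}$. For some $a$ the regret is at least $\rho T/4=\sqrt{NT}/16$.

**Signed weights.** The proof of Lemma 2 is unchanged if admissible functions may have coefficients in $[-1,1]$. Take a field of order $q=4k^3$ and put $P_v(\tau)=\sum_{\ell\le j}v_\ell\tau^{\ell-1}$. Use the features
$$\mathbf 1\{P_{b|j}(\tau)=h,\ b_\ell=\beta\},\qquad \ell\le j\le k,\quad \tau,h\in\mathbb F,\quad \beta\in\{0,1\}.$$
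There are at most $2k^2q^2\le128k^8$ of them, and the constant $1$ is a sum of distinct features. Put
$$Z_v(b)=\Pr_\tau[P_{b|j}(\tau)=P_v(\tau)],\qquad Y_{v,\ell}(b)=Z_v(b)\,\mathbf 1\{b_\ell\ne v_\ell\}/\theta.$$
Both are combinations of features with coefficients in $[0,1/k]$. Distinct polynomials of degree less than $k$ agree on at most a fraction $k/q=\theta$ of the field, so $0\le Y_{v,\ell}\le1$. Properties 1–3 follow, and so do (a) and (b). ∎

### Proof of Theorem 2

Write arms with $m$ digits in base $q=2^u$. Use one indicator feature for each position and digit value. Every $[0,1]$-valued function of a single digit is then admissible.

We claim that for $0\le j\le m$ and every multiple $i\in[0,N]$ of $q^{m-j}$, the function $U_i+2^j-1$ is a profile of mass at most $3\cdot2^j-2$. This is clear for $j=0$ and for $i=N$.

Otherwise let $[l,r)$ be the interval of arms that share their first $j-1$ digits with $i$. Let $\phi(b)$ indicate that the $j$-th digit of $b$ is at least that of $i$. Checking the cases $b<l$, $l\le b<r$ and $b\ge r$ gives
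$$U_i+1=U_l+U_r+\phi D_r+(1-\phi)D_l.$$
The claim follows by induction on $j$.

Hence $\mathbf 1_{\{a\}}+2^m=(U_a+2^m-1)+D_{a+1}$ has mass at most $3\cdot2^m$. So $\frac13+\rho\mathbf 1_{\{a\}}$ has mass at most $1$ for $\rho=2^{-m}/3$. At $T=N$, Lemma 1 gives regret at least $\rho T/4=T^{1-1/u}/12$. ∎

### Proof of Theorem 3

We use a leave-one-out argument of the kind found in active learning (Hanneke and Yang 2015; Kane et al. 2017). Assume $\epsilon<1/2$.

Consider the last probe $b=(x_b,c_b)$ of each nonempty list of cost at most $B$. There are at most $(N+1)^K$ such probes, and each can be sampled by showing its list. By independence, its click probability is $g(b)=S(b)f(b)$, where $S(b)=\Pr[B_t\ge c_b]$ and $f(b)=\mathbb E[w_t]^\top x_b$. Let $\mathcal G$ be the class of all such products, with $S\in[0,1]$ nonincreasing in $c_b$ and $f$ given by an admissible vector.

Let $m_0=O(d\log(d/\epsilon))$ be a positive integer with $2^{m_0}>(1+2dm_0/\epsilon^2)^d$. Put
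$$\gamma=\frac{\epsilon^2}{\sqrt{8m_0}},\qquad m_1=\Big\lfloor\frac{10d}{\gamma\epsilon}\Big\rfloor+2,\qquad\delta=\frac{\epsilon\gamma^2}{4m_1}.$$
Call an entry $a$ of a sequence of probes *ambiguous* if some $g^a=S^af^a\in\mathcal G$ is within $\delta$ of $g$ at all other entries, while $|g^a(a)-g(a)|>\epsilon$. We show that every sequence has fewer than $m_0+2m_1$ ambiguous entries. Below, entries are ordered by completion time.

*Small values.* Suppose $m_0$ ambiguous entries have $g\le\gamma$, and consider only these. Then $S^a(a)>\epsilon$ and $f^a(a)>\epsilon$, so $f^a(b)\le2\gamma/\epsilon$ for $b<a$. Following Russo and Van Roy (2013), put
$$W_a=\frac{\epsilon^2}{2d}I+\sum_{b<a}x_bx_b^\top.$$
The weight vector $w$ of $f^a$ satisfies $w^\top W_aw\le\epsilon^2/2+4m_0\gamma^2/\epsilon^2=\epsilon^2$. By Cauchy–Schwarz, $x_a^\top W_a^{-1}x_a\ge1$. Each entry therefore at least doubles the determinant. Since $\|x_b\|_2^2\le d$, this gives $2^{m_0}\le(1+2dm_0/\epsilon^2)^d$, a contradiction.

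*Large values.* Suppose $m_1$ ambiguous entries have $g>\gamma$ and the same sign of $g^a(a)-g(a)$. Number them $1,\dots,m_1$. The matrix $Q_{ab}=f^a(b)/g(b)$ has rank at most $d$ and entries in $[0,1/\gamma]$. For $b\ne a$ we have $S^a(b)\ge\gamma/2$ and
$$|Q_{ab}-1/S^a(b)|\le2\delta/\gamma^2=\epsilon/(2m_1).$$
Since $1/S^a(b)$ is nondecreasing in $b$, the differences $Q'_{ab}=Q_{ab}-Q_{a,b-1}$, for $2\le b\le m_1$, have absolute row sums at most $2/\gamma+\epsilon+2/\gamma\le5/\gamma$.

If the sign is positive, then $Q_{aa}\ge(1+\epsilon)/S^a(a-1)$, so $Q'_{aa}\ge\epsilon/2$ for $a>1$. If it is negative, then $Q_{aa}\le(1-\epsilon)/S^a(a+1)$, so $Q'_{a,a+1}\ge\epsilon/2$ for $a<m_1$.

Deleting the first or last row of $Q'$, respectively, leaves a square matrix of trace at least $(m_1-1)\epsilon/2$. It has at most $d$ nonzero eigenvalues, each of modulus at most $5/\gamma$. This contradicts the choice of $m_1$.

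*Learning.* Put $n=2(m_0+2m_1)$. In each phase, sample $n-1$ unresolved probes uniformly and independently, and estimate their means within $\delta/2$. Consider the members of $\mathcal G$ within $\delta/2$ of these estimates. Declare a probe resolved if they all agree on it within $2\epsilon$, and record any of their values.

If the estimates are accurate, these members include $g$ and are within $\delta$ of $g$ on the sample. So recorded values have error at most $2\epsilon$. By exchangeability, a further uniformly sampled probe is ambiguous with probability at most $1/2$, and otherwise it is resolved. The expected number of unresolved probes thus halves in each phase.

By Hoeffding's inequality, $O(K\log N+\log(1/\epsilon))$ phases of polynomial length resolve all probes correctly with probability at least $1-\epsilon$. The reward of a list is a sum of at most $K$ probe values. The best estimated list therefore has expected loss at most $(4K+1)\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

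### Proofs of Theorems 4 and 5

**Lemma 3.** *The estimator (3) satisfies $\mathbb E\hat g_\omega\ge g_\omega$ and $\mathbb E\hat g_\omega^2\le\sigma_\omega$ for every $\omega$. Moreover,*
$$\sum_\omega p_\omega(\mathbb E\hat g_\omega-g_\omega)\le\frac{4\sqrt d}n,\qquad\sum_\omega p_\omega\sigma_\omega\le6nd.$$

*Proof.* The probes that fit in $B_t$ form an initial segment of $[0,1]$. Hence $o_i=\mathbb E\hat o_i$ is nonincreasing in $i$. The numbers $z_i=o_{i-1}-o_{i+1}$ are nonnegative and sum to at most $2$.

Fix $(\omega,i)$ with $p(\omega,i)>0$, so that $x_\omega$ lies in the range of $V_i$. Write $X=x_{\omega^*}$. The mean of the first term in the bracket of (3), minus $g_\omega$, equals
$$\mathbb E\big[(x_\omega^\top V_i^+X)(w_t^\top X)(o-\mathbf 1\{c_\omega\le B_t\})\ \big|\ I=i\big].$$
This is zero unless cell $i$ contains both a probe that fits and one that does not. In that case $z_i=1$, and its absolute value is at most $\|x_\omega\|_i$ by Cauchy–Schwarz. The second term in the bracket has mean $z_i\|x_\omega\|_i$. The mean of the bracket therefore lies between $g_\omega$ and $g_\omega+2z_i\|x_\omega\|_i$.

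The two terms have second moments at most $n\|x_\omega\|_i^2$ and $2n\|x_\omega\|_i^2$. Jensen's inequality then gives $\mathbb E\hat g_\omega^2\le\sigma_\omega$. Finally,
$$\sum_\omega p(\omega,i)\|x_\omega\|_i^2=\frac{\operatorname{rank}V_i}n\le\frac dn,\qquad\sum_\omega p(\omega,i)\|x_\omega\|_i\le\frac{\sqrt d}n.$$
Summing over $i$ proves the last two claims. ∎

**Lemma 4.** *Suppose that at every step and for each of the $J$ distributions, conditionally on everything before its draw, the values $g_\omega\in[0,1]$ satisfy $\mathbb E\hat g_\omega\ge g_\omega$ and $\mathbb E\hat g_\omega^2\le\sigma_\omega$. Suppose also that $\sum_\omega p_\omega(\mathbb E\hat g_\omega-g_\omega)\le\beta$ and $\sum_\omega p_\omega\sigma_\omega\le\nu$, where $\nu\ge1$. Then for every $p^*\in\mathcal P$,*
$$\mathbb E\sum_t\langle p^*-p_t,g_t\rangle\le J\Big(\frac{\log|\Omega|}\eta+\beta T+9\eta\nu T\Big).$$

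*Proof.* Since $\min\{z,1/\eta\}\ge z-\eta z^2$, both cases of (5) give
$$g_\omega\le\mathbb E\tilde g_\omega\le\mathbb E\hat g_\omega+\eta\sigma_\omega,\qquad\eta\tilde g_\omega\le2,\qquad\mathbb E\tilde g_\omega^2\le2\sigma_\omega+2.$$
Let $\mathrm{KL}$ denote unnormalized relative entropy, and let $p'=p_te^{\eta\tilde g_t}$ coordinatewise. Then
$$\eta\langle p^*-p_t,\tilde g_t\rangle=\mathrm{KL}(p^*\|p_t)-\mathrm{KL}(p^*\|p')+\mathrm{KL}(p_t\|p').$$
Projection gives $\mathrm{KL}(p^*\|p_{t+1})\le\mathrm{KL}(p^*\|p')$ and $\mathrm{KL}(p^*\|p_1)\le J\log|\Omega|$. Since $e^z\le1+z+2z^2$ for $z\le2$, we also have $\mathrm{KL}(p_t\|p')\le2\eta^2\langle p_t,\tilde g_t^2\rangle$. Summing over $t$ yields
$$\mathbb E\sum_t\langle p^*-p_t,\tilde g_t\rangle\le J\Big(\frac{\log|\Omega|}\eta+8\eta\nu T\Big).$$
Replacing $\tilde g_t$ by $g_t$ adds at most $JT(\beta+\eta\nu)$. ∎

**Proof of Theorem 4.** The value $r_t(A)\in[0,1]$ is the sum of the values of the $K$ probes of $A$. By Lemma 3 and Cauchy–Schwarz, Lemma 4 applies with $\beta=4K\sqrt d/n$ and $\nu=6K^2nd$.

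Put $\Lambda=K\log(N+1)\ge\log|\Omega|$. The bound is trivial if $T<\Lambda$. Otherwise take
$$n=\lceil(T/\Lambda)^{1/3}\rceil,\qquad\eta=\sqrt{\Lambda/(K^2ndT)}.$$
With $p^*$ concentrated on the best list, we obtain $Reg^1(T)=O(K\sqrt d\,\Lambda^{1/3}T^{2/3})$.

The lower bound adapts Kleinberg and Leighton (2003). Put $\rho=1/(4N)$ and $\mu_b=\frac12-(b+1)\rho$. Take $w_t=1$ and $x_1(b)=1/(4\mu_b)$. Under hypothesis $a$, let
$$\Pr[B_t\ge c_b]=\mu_b+\rho\mathbf 1\{b=a\}.$$
This is nonincreasing in $b$, so it defines a budget distribution. Arm $a$ earns at least $\frac14+\frac\rho2$, and every other arm earns $\frac14$. At $T=N^3$, Lemma 1 applied to the read bit gives regret at least $\rho T/8=T^{2/3}/32$. ∎

**Proof of Theorem 5.** Apply Lemma 3 to each slot, conditionally on the past and the earlier slots. Put $\Lambda=\log(N+1)$, and again assume $T\ge\Lambda$. Take $n=\lceil(T/\Lambda)^{1/3}\rceil$ and $\eta=\sqrt{\Lambda/(ndT)}$. Lemma 4 gives, for every $p^*\in\mathcal P$,
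$$\mathbb E\sum_t\langle p^*-p_t,g_t\rangle=O\big(J\sqrt d\,\Lambda^{1/3}T^{2/3}\big).\tag{11}$$
The values of the drawn probes sum to $r_t(A_t)$, so $\mathbb E\langle p_t,g_t\rangle=\mathbb E\,r_t(A_t)$.

Let $A^*$ be a best list. We may assume $C(A^*)\le B$. The *start* of an arm in $A^*$ is the total cost of its predecessors. Assign each arm of $A^*$ to its own slot, in the smallest class $i$ for which its start is less than $2s_i$. Let $p^*$ give each assigned arm probability $1/6$, and put all remaining mass on null.

Among the arms assigned to classes at most $i$, all but the last have total cost less than $2s_i$. The left side of (6) is thus at most $3/6$, and $p^*\in\mathcal P$.

Call an arm of class $i$ *timely* at step $t$ if the list $P$ built before its slot costs less than $s_i$. By (6) and Markov's inequality, this has probability at least $1/2$. For a timely arm, $C(P)$ is at most its start in $A^*$. (In class $0$, the list $P$ is empty.)

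Let $O$ be the set of timely arms that user $t$ would read in $A^*$, and let $R$ be the set read in $A_t$. For $a\in O$ we have $C(P)+c_a\le B_t$. Hence $P\subseteq R$, and the probe of $a$ in its slot has value $F_{w_t}(a|P)\ge F_{w_t}(a|R)$. By submodularity and monotonicity,
$$6\langle p^*,g_t\rangle\ge F_{w_t}(O)-F_{w_t}(R).$$
Also, $F_{w_t}(O)$ is at least the sum over $a\in O$ of the gain of $a$ relative to its predecessors in $A^*$. Therefore $\mathbb EF_{w_t}(O)\ge r_t(A^*)/2$, and
$$\mathbb E\langle p^*-p_t,g_t\rangle\ge\tfrac1{12}r_t(A^*)-\tfrac76\,\mathbb E\,r_t(A_t).$$
Summing over $t$, multiplying by $6/7$ and using (11) proves the theorem. ∎

## Conclusion and Future Work

We studied linear submodular bandits in which the budget is known only to the user. With clicks alone, features can fail completely, for every constant approximation ratio. Learning becomes possible again if interests are independent of budgets or if the stopping position is recorded. In the second case the optimal exponent of the horizon is $2/3$.

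Several questions remain. We do not know whether Theorem 1 holds with nonnegative weights and $d=\mathrm{polylog}\,N$. The hard instances use $N$ distinct costs, and the best dependence on the number of distinct completion times is open. We also expect that the ratio $1/14$ can be improved.

## References

Approximation regret for combinatorial bandits via feasible linearizations. 2026. arXiv:2612.26992.

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Beaver, D., and Feigenbaum, J. 1990. Hiding instances in multioracle queries. In *STACS*.

Cesa-Bianchi, N.; Cesari, T.; Colomboni, R.; Fusco, F.; and Leonardi, S. 2021. A regret analysis of bilateral trade. In *EC*.

Dani, V.; Hayes, T. P.; and Kakade, S. M. 2007. The price of bandit information for online optimization. In *NIPS*.

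Du, S. S.; Kakade, S. M.; Wang, R.; and Yang, L. F. 2020. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*.

Faenza, Y.; Segev, D.; and Zhang, L. 2020. Approximation algorithms for the generalized incremental knapsack problem. arXiv:2009.07248.

Gupta, A.; Krishnaswamy, R.; Molinaro, M.; and Ravi, R. 2011. Approximation algorithms for correlated knapsacks and non-martingale bandits. In *FOCS*.

Hanneke, S., and Yang, L. 2015. Minimax analysis of active learning. *Journal of Machine Learning Research* 16.

Kane, D. M.; Lovett, S.; Moran, S.; and Zhang, J. 2017. Active classification with comparison queries. In *FOCS*.

Kawase, Y.; Sumita, H.; and Fukunaga, T. 2018. Submodular maximization with uncertain knapsack capacity. arXiv:1803.02565.

Kleinberg, R., and Leighton, T. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*.

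Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

Li, S.; Lattimore, T.; and Szepesvári, C. 2019. Online learning to rank with features. In *ICML*.

Nikolaou, I., and Terzi, E. 2026. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.

Russo, D., and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*.

Streeter, M., and Golovin, D. 2008. An online algorithm for maximizing submodular functions. In *NIPS*.

Takemori, S.; Sato, M.; Sonoda, T.; Singh, J.; and Ohkuma, T. 2020. Submodular bandit problem under multiple constraints. In *UAI*.

Wan, Z., and Zhang, Z. 2026. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627.

Yu, B.; Fang, M.; and Tao, D. 2016. Linear submodular bandits with a knapsack constraint. In *AAAI*.

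Yue, Y., and Guestrin, C. 2011. Linear submodular bandits and their application to diversified retrieval. In *NIPS*.

Zhang, G.; Tatti, N.; and Gionis, A. 2022. Ranking with submodular functions on a budget. arXiv:2204.04168.
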